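\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\NN}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\pa}{\operatorname{pa}}

\title{A Necessary and Sufficient Path Condition for the Generic Identifiability of Nonlinear Networks with Correlated Disturbances and Full Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully measured discrete-time networks with analytic, non-additive node functions, started at rest. Some nodes are excited and some receive unmeasured additive disturbances. The disturbances have joint densities, but their law is unknown and may contain any dependence in time and across nodes, apart from the independence of prescribed groups. We characterize the generic identifiability of a node function among analytic functions of unrestricted memory. The result covers all digraphs without self-loops, including those with delayed cycles, and all placements of excitations and disturbances that together reach every node. The in-neighbors must be reached by vertex-disjoint paths, which may start at disturbances, with one path to spare for any single signal driven only by the node's own group of disturbances. Thus disturbances that are useless in a linear network can replace excitations in a nonlinear one. When all the nodes are disturbed and nothing is known about the dependence, we obtain the minimum number of excitations and determine when the graph is generically the smallest one compatible with the data. A connected undirected network is then generically identifiable from one excitation at any node, whereas its linear and noise-free counterparts need at least as many excitations as the largest degree.
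\end{abstract}

\begin{IEEEkeywords}
Network analysis and control, system identification, nonlinear systems, correlated noise.
\end{IEEEkeywords}

\section{Introduction}

Before the dynamics of a network can be estimated, one has to decide where to place the actuators. For fully measured linear networks the answer is a path condition. The transfer functions entering a node are generically determined by the response to the excitations exactly when vertex-disjoint paths lead from the excitations to all its in-neighbors \cite{hendrickx2019,shi2022}. Real networks are also driven by unmeasured disturbances, which are often correlated \cite{weerts2018}. In the linear theory a disturbance can stand in for an excitation if it is known to be unrelated to the disturbance of the node under study. Without such knowledge, a node with $d$ in-neighbors requires $d$ actuators.

For nonlinear networks, conditions are available for additive edge functions \cite{vizuete2024full,vizuete2024partial}, for known activation functions \cite{vanelli2024} and in continuous time \cite{anantharaman2026}. Vizuete and Hendrickx \cite{vizuete2025} considered the non-additive model, in which each node applies an unknown multivariate function to its in-neighbors. For directed acyclic graphs without disturbances, they proved that the linear condition is sufficient for generic analytic functions. They also proved that it is necessary for polynomials when the candidate functions may use additional delays, and they left digraphs with cycles open. Their results suggest that, once additivity is dropped, nonlinearity saves no actuators.

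We show that it can save all but one of them when disturbances are present, even if nothing is known about their correlations. The disturbances move the operating point of the network while the arguments of a node function stay fixed. A single excitation then displaces these arguments in different directions at different operating points. Theorems~\ref{thm:suf} and~\ref{thm:nec} determine exactly when this effect gives generic identifiability, for digraphs with cycles, unknown memory and arbitrary sets of excited and disturbed nodes. The answer is again a condition on vertex-disjoint paths, and it reduces to that of \cite{vizuete2025} when there are no disturbances. Theorem~\ref{thm:top} treats the case of an unknown graph. For linear networks, the recovery of an arbitrary unknown graph from the transfer matrix calls for an independent excitation of each node \cite{goncalves2008}.

The closest probabilistic results come from the theory of instrumental variables. Our Lemma~\ref{lem:red} is a network version of the control function argument of Newey, Powell and Vella \cite{newey1999}. For static models with one outcome equation, it is known that fewer instruments than regressors can suffice \cite{huang2019,caetano2021}, and that independence identifies more than uncorrelatedness does \cite{saengkyongam2022}. Tramontano, Drton and Etesami \cite{tramontano2024} give an exact path condition for static acyclic models that are linear and non-Gaussian, under more general patterns of dependence than ours. Our proofs use the unfolded digraph and the notion of genericity of \cite{vizuete2025}, iterated derivatives along vector fields as in nonlinear control \cite{hermann1977}, and Pryce's method for ordering a system of equations \cite{pryce2001}.

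\section{Problem formulation}

\subsection{Model class}

Let $G=(V,E)$ be a digraph on $V=\{1,\ldots,n\}$ without self-loops. We write $(i,j)\in E$ for an edge from $j$ to $i$, and $\NN_i$ for the set of in-neighbors of $i$. Each edge carries a nonempty finite set of delays $D_{i,j}\subset\N=\{0,1,\ldots\}$. To exclude algebraic loops, $0\in D_{i,j}$ is allowed only if $j<i$. The outputs satisfy
\begin{equation}\label{eq:model}
y_i^k=u_i^k+v_i^k+\Phi_i\big(y_j^{k-\ell}:\ j\in\NN_i,\ \ell\in D_{i,j}\big).
\end{equation}
Each $\Phi_i$ is real analytic on the whole space and satisfies $\Phi_i(0)=0$. All signals vanish for $k<0$. The excitation $u_i$ is chosen by the experimenter if $i\in\NN^e$ and is zero otherwise. The disturbance $v_i$ is random and unmeasured if $i\in\NN^d$ and is zero otherwise.

\begin{assumption}\label{ass:graph}
All the nodes are measured, and each can be reached from $\NN^e\cup\NN^d$. These two sets are known. The graph is known, except in Section~\ref{sec:top}. The delays are unknown.
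\end{assumption}

A node that cannot be reached would stay at zero forever.

\begin{assumption}\label{ass:law}
The set $\NN^d$ is partitioned into known groups. The law $\mu$ of $v$ is unknown, does not depend on $u$, and is \emph{admissible}: the groups are mutually independent, and $(v_j^t)_{j\in\NN^d,\,0\le t\le k}$ has a density for every $k$.
\end{assumption}

With a single group, nothing is assumed about the dependence. The disturbances need not be Gaussian, white or stationary, and their support may be arbitrarily small.

\subsection{Generic identifiability}

For a countable set $I$, let $\R^{(I)}$ be the space of real families indexed by $I$ with finite support. A function on $\R^{(I)}$ is \emph{analytic} if it is real analytic on every finite-dimensional coordinate subspace. A product of two nonzero analytic functions is nonzero, as one sees on a subspace where neither vanishes identically.

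\begin{definition}[Class $\F_i$]
The class $\F_i$ consists of the analytic functions of $(y_j^{k-\ell})_{j\in\NN_i,\,\ell\in\N}\in\R^{(\NN_i\times\N)}$ that vanish at zero and do not depend on $y_j^k$ for $j>i$.
\end{definition}

The true functions have finite memory. The candidates may use the whole past, as transfer functions do.

\begin{definition}[Identifiability]
Two models $(\Phi,\mu)$ and $(\tilde\Phi,\tilde\mu)$ with admissible laws are \emph{equivalent} if their outputs have the same law for every excitation sequence. The function $\Phi_i$ is \emph{identifiable} if $\tilde\Phi_i=\Phi_i$ in every equivalent model with $\tilde\Phi_j\in\F_j$ for all $j$. The network is identifiable if every $\Phi_i$ is.
\end{definition}

Lemma~\ref{lem:red} will show that this property does not depend on $\mu$. The \emph{$K$-jet} of a network is the vector of Taylor coefficients at zero, of degrees $1$ to $K$, of all its node functions.

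\begin{definition}[Generic property]
Fix the graph and the delays. A property is \emph{generic} if there are an integer $K$ and a set of $K$-jets of measure zero such that the property holds for every network whose $K$-jet lies outside this set.
\end{definition}

As in \cite{vizuete2025}, the coefficients of higher degree are arbitrary. Here $K$ may depend on the delays. A finite conjunction of generic properties is generic.

\subsection{The spare-path condition}

The augmented digraph $G^+$ has an extra vertex $u_j$ for each $j\in\NN^e$ and an extra vertex $v_j$ for each $j\in\NN^d$, each with one edge to $j$. We call these vertices \emph{inputs} and denote their set by $S$. The word \emph{node} is reserved for the elements of $V$.

Paths are directed, repeat no vertex and may consist of a single vertex. For a set $X$ of vertices, let $\rho(X)$ be the maximum number of vertex-disjoint paths from $S$ to $X$. A \emph{cut} of $X$ is a set of vertices that meets every path from $S$ to $X$. By Menger's theorem, $\rho(X)$ is the minimum size of a cut of $X$ \cite{schrijver2003}.

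The set $U_i$ of \emph{instruments} of node $i$ consists of all the inputs except the disturbances in the group of $i$. In particular, $U_i=S$ if $i\notin\NN^d$. A vertex of $G^+$ is \emph{confounded} for $i$ if no path from $U_i$ reaches it.

\begin{definition}[Spare-path condition]
The spare-path condition holds at $i$ if $\rho(\NN_i)=|\NN_i|$ and
\[
\rho(\NN_i\cup\{b\})=|\NN_i|+1
\]
for every vertex $b$ that is confounded for $i$.
\end{definition}

The paths may start at confounded disturbances and may change with $b$. The condition can be checked by maximum flow computations.

\begin{example}
Take the graph of \cite[Example~1]{vizuete2025}, with edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$. Let all the delays be zero, let $\NN^e=\{1\}$, and suppose that there is one group.

If $\NN^d=\{4\}$, the condition fails at node $4$ because $\rho(\NN_4)=1$. If $\NN^d=\{2,4\}$, then $\rho(\NN_4)=2$, but no path is left for $b=v_2$. When $\Phi_3$ has an analytic inverse, the function $y_2-\Phi_2(\Phi_3^{-1}(y_3))=v_2$ can be moved from $\Phi_4$ into $v_4$.

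If $\NN^d=\{2,3,4\}$, the condition holds. A function $H(y_2,y_3)$ can be moved into $v_4$ only if it does not respond to $u_1$, that is, if
\[
\Phi_2'(u_1)\,\partial_{y_2}H(y_2,y_3)+\Phi_3'(u_1)\,\partial_{y_3}H(y_2,y_3)=0.
\]
Now $u_1,y_2,y_3$ vary independently. Hence $H$ is constant as soon as $\Phi_2'$ and $\Phi_3'$ are linearly independent, which never happens in a linear network.
\end{example}

\section{Generic properties of the unfolded digraph}

The \emph{unfolded digraph} $\Gamma$ has a vertex $p_t$ for every vertex $p$ of $G^+$ and every delay $t\in\N$. It represents the signal $p$ at time $k-t$. The edges are $j_{t+\ell}\to i_t$ for $\ell\in D_{i,j}$, and $\sigma_t\to j_t$ for each input $\sigma$ of $j$. This digraph is acyclic. Every vertex counts as its own ancestor and descendant. We write $\pa(w)$ for the parents of $w$ that are not copies of inputs.

An input history $x\in\R^{(S\times\N)}$ determines through \eqref{eq:model} a value $y_w(x)$ at each vertex of $\Gamma$, with $y_s(x)=x_s$ for $s\in S\times\N$. Each $y_w$ is analytic. For a set $X$ of vertices of $G^+$, let $y_X(x)\in\R^{(X\times\N)}$ be the history of $X$. The delay operator acts on histories by $(zx)_t=x_{t+1}$. It is surjective, and time invariance reads $y_X(zx)=zy_X(x)$.

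\subsection{Elimination of the law of the disturbances}

\begin{lemma}\label{lem:red}
Let $\mu$ be admissible, and let $\tilde\Phi$ be a family of candidate functions, possibly on another digraph on $V$. There is a law $\tilde\mu$ such that $(\tilde\Phi,\tilde\mu)$ is equivalent to $(\Phi,\mu)$ if and only if, for every $i$, the function
\[
\Delta_i(x)=(\Phi_i-\tilde\Phi_i)(y_V(x))
\]
does not depend on the coordinates in $U_i\times\N$.
\end{lemma}

\begin{proof}
Order the pairs $a=(k,i)$ lexicographically, and let $\Delta_a$ be the value of $\Delta_i$ at time $k$. It depends only on $u$ and on the disturbances $v_{<a}$. Along a true trajectory, the residual $\tilde v=y-u-\tilde\Phi(y)$ satisfies
\begin{equation}\label{eq:res}
\tilde v_a=v_a+\Delta_a(u,v_{<a}).
\end{equation}
For fixed $u$, the map $y\mapsto\tilde v$ is the inverse of the solution map of the candidate model. Equivalence therefore means that $\tilde v$ has the law $\tilde\mu$ for every $u$, with zero components outside $\NN^d$.

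Suppose that the condition holds. For $i\notin\NN^d$, the function $\Delta_i$ is constant and hence zero. On $\NN^d$, the map \eqref{eq:res} does not involve $u$ and acts on each group separately. It is triangular with unit diagonal, so it is a diffeomorphism on each finite horizon. The image of $\mu$ is the required admissible law.

Conversely, assume equivalence. We use the fact that an analytic function vanishing on a set of positive measure is zero \cite{krantz2002}. If $i\notin\NN^d$, then $\Delta_a=0$ almost surely for each $u$, so $\Delta_a\equiv0$.

For $i\in\NN^d$ we argue by induction on $a$. Write $v_{<a}=(\xi,\eta)$, where $\xi$ collects the components in the group of $i$. By induction, $\tilde v_{<a}=(\tilde\xi,\tilde\eta)$, where $\xi\mapsto\tilde\xi$ and $\eta\mapsto\tilde\eta$ are diffeomorphisms that do not involve $u$. Let $m(\xi)$ be the smallest median of $v_a$ given $\xi$ under $\mu$, and define $\tilde m$ in the same way under $\tilde\mu$. By the independence of the groups, further conditioning on $\eta$, or on $\tilde\eta$, does not change these medians. Taking smallest conditional medians in \eqref{eq:res} gives, for every $u$,
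\[
\Delta_a(u,\xi,\eta)=\tilde m(\tilde\xi)-m(\xi)\quad\text{almost surely.}
\]
The right side is a function of $\xi$ alone. Let $\eta'$ be a copy of $\eta$ that is independent of $(\xi,\eta)$. For all $u,u'$ we obtain $\Delta_a(u,\xi,\eta)=\Delta_a(u',\xi,\eta')$ almost surely. Since $(\xi,\eta,\eta')$ has a density, this equality is an identity. This completes the induction. Any two input histories can be realized at a common time $k$, so the claim on $\Delta_i$ follows.
\end{proof}

Call $H\in\F_i$ an \emph{ambiguity} at $i$ if $H\circ y_{\NN_i}$ does not depend on the instruments of $i$. By Lemma~\ref{lem:red}, $\Phi_i$ is identifiable if and only if zero is the only ambiguity at $i$.

\begin{remark}
By analyticity, the second half of the proof needs only a nonempty open set of excitations on each finite horizon. Our results are therefore unchanged if the excitations must have small amplitude.
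\end{remark}

\subsection{Relations among outputs and among derivatives}

\begin{lemma}\label{lem:free}
Let $\rho(Q)=|Q|$. Suppose that the linear coefficients of the network lie outside a certain proper algebraic set. Then no nonzero analytic function on $\R^{(Q\times\N)}$ vanishes on all the histories $y_Q(x)$.
\end{lemma}

\begin{proof}
The linearization of $y_Q$ at zero is $x\mapsto T(z)x$. Here $T$ is a matrix of formal power series whose coefficients are polynomials in the linear coefficients of the network. Such series act on histories because $z^tx=0$ for large $t$.

As in \cite{hendrickx2019}, choose disjoint paths from $S$ to all the vertices of $Q$. For each edge of $G$ on these paths, set the coefficient of one delay to $1$, and set all other coefficients to $0$. The columns of $T$ at the starting inputs then form a triangular matrix with powers of $z$ on its diagonal, once the one-vertex paths are listed first. This minor is therefore nonzero outside a proper algebraic set. When it is nonzero, it equals $z^\nu$ times an invertible series for some $\nu$. Cramer's rule then gives a matrix $M$ of power series with
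\begin{equation}\label{eq:rightinv}
T(z)M(z)=z^\nu I.
\end{equation}
In particular, $T(z)$ maps onto $\R^{(Q\times\N)}$.

Suppose that $H\neq0$ and $H\circ y_Q=0$. Let $H_d$ be the nonzero homogeneous part of least degree in the Taylor series of $H$ at zero. For each $x$ we have
\[
0=H(y_Q(\varepsilon x))=\varepsilon^dH_d(T(z)x)+O(\varepsilon^{d+1}).
\]
Surjectivity gives $H_d=0$, which is a contradiction.
\end{proof}

Linearization cannot detect the effect seen in Example~1, so we need higher derivatives. All the copies of a node in $\Gamma$ share one function. The next lemma shows that their derivatives may nevertheless be treated as independent variables.

Let $\RR$ be the real polynomial ring in the variables $\varphi_{w,\alpha}$, where $w\in V\times\N$ and $\alpha$ is a nonzero multi-index on $\pa(w)$. For a given network, we \emph{evaluate} an element of $\RR$ by replacing $\varphi_{j_t,\alpha}$ with the function $\partial^\alpha\Phi_j(y_{\pa(j_t)}(x))$.

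Let $e_p$ be the unit multi-index at $p$. Give the weight $\varphi_{w,e_p}$ to the edge from $p\in\pa(w)$ to $w$, and the weight $1$ to the edges that leave inputs. For $s\in S\times\N$, let $J_{w,s}\in\RR$ be the sum, over the finitely many paths from $s$ to $w$, of the products of their weights. It evaluates to $\partial_sy_w=\partial y_w/\partial x_s$.

A finitely supported family $(\gamma_s)$ in $\RR$ defines a derivation $Z$ of $\RR$ by
\begin{equation}\label{eq:Z}
Z\varphi_{w,\alpha}=\sum_{p\in\pa(w)}\zeta_p\,\varphi_{w,\alpha+e_p},
\qquad \zeta_p=\sum_s\gamma_sJ_{p,s}.
\end{equation}
By the chain rule, $Z$ evaluates to the vector field $\sum_s\gamma_s\partial_s$, and $\zeta_p$ evaluates to $Zy_p$.

\begin{lemma}\label{lem:eval}
A nonzero $P\in\RR$ generically evaluates to a nonzero function.
\end{lemma}

\begin{proof}
All outputs vanish at $x=0$. By \eqref{eq:Z}, each Taylor coefficient of the evaluation at $x=0$ is thus a polynomial in finitely many Taylor coefficients of the node functions. It suffices to find one network for which the evaluation is nonzero, since one of these polynomials is then nonzero.

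Let $B$ be the finite set of vertices whose variables occur in $P$. Let $\Gamma_N$ be the finite set of copies of nodes that descend from inputs of delay at most $N$. By Assumption~\ref{ass:graph}, we can choose $N$ so that $\pa(w)\subset\Gamma_N$ for all $w\in B$. Assign distinct nonzero numbers $\eta_w$ to the vertices of $\Gamma_N$, and put $\eta_w=0$ at all other copies of nodes.

Consider the copies $w$ of a node $j$ for which $\pa(w)$ meets $\Gamma_N$. Their argument vectors $\eta_{\pa(w)}$ are nonzero. They are also pairwise distinct, because a nonzero entry in a given position determines $w$. By Hermite interpolation there is a polynomial $\Phi_j$ with $\Phi_j(0)=0$ and $\Phi_j(\eta_{\pa(w)})=\eta_w$ for these $w$, and with any finite set of derivatives prescribed at these points. We prescribe values at which $P\neq0$.

Every remaining $w\in\Gamma_N$ has an input as a parent. Set one such input to $\eta_w$, and set all other inputs to zero. For this history, $y_w=\eta_w$ at all copies of nodes, so the evaluation of $P$ is nonzero.
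\end{proof}

The following proposition is the main step. It concerns a node that receives both an input and a signal that is not determined by $y_Q$. Generically, the response of this node to the input cannot be cancelled by signals of $Q$ that are not downstream of it.

\begin{proposition}\label{prop:key}
Let $Q$ be a set of vertices of $G^+$ and let $\sigma\in S$. Suppose that a node $q$ has an in-neighbor reachable from $\sigma$, and an in-neighbor $h$ with $\rho(Q\cup\{h\})=|Q|+1$. The two may coincide. Then there are a copy $w=q_\tau$ of $q$ and a copy $s$ of $\sigma$, which is not a parent of $w$, such that the following holds generically. If
\begin{equation}\label{eq:rel}
a_w\,\partial_sy_w+\sum_p a_p\,\partial_sy_p=0,
\end{equation}
where $p$ runs over the vertices of $Q\times\N$ that do not descend from $w$ and all the coefficients are analytic functions of $y_Q(x)$, then $a_w=0$ for all $x$.
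\end{proposition}

\begin{proof}
\emph{Step 1: a vector field that fixes $y_Q$ and moves $h$.}
Put $Q'=Q\cup\{h\}$ and fix $\ell\in D_{q,h}$. Consider the matrix $(J_{p,s})$ whose rows are the copies of $Q'$ and whose columns are the copies of inputs, all of delay at most $N$. Its entries involve only first-order variables.

Specialize these variables to the coefficients of a linear network that satisfies \eqref{eq:rightinv} for $Q'$. The range then contains every history supported on delays at most $N-\nu$. Specialization cannot raise the rank. Over the field of rational functions in the first-order variables, the range therefore has codimension at most $\nu|Q'|$.

If $N+1-\ell>\nu|Q'|$, this range contains a nonzero vector supported on $h_\ell,\ldots,h_N$. Clearing denominators gives polynomials $\gamma_s$ in the first-order variables and an integer $\tau\ge0$ such that
\begin{equation}\label{eq:zeta}
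\zeta_p=0\quad(p\in Q\times\N),\qquad \zeta_{h_{\tau+\ell}}\neq0.
\end{equation}
For delays above $N$ the first equality is automatic. Let $Z$ be the derivation \eqref{eq:Z} and put $w=q_\tau$, so that $h_{\tau+\ell}\in\pa(w)$.

\emph{Step 2: an operator that removes the sum.}
Choose a copy $s$ of $\sigma$ with a path to some vertex of $\pa(w)$. It is not a parent of $w$, because an input has only one child and $\Gamma$ is acyclic.

For $r\ge0$, let $\RR_r$ be the subring generated by all the variables except the $\varphi_{w,\alpha}$ with $|\alpha|>r$, for this particular $w$. Every $\zeta_p$ lies in $\RR_1$, so $Z\RR_r\subset\RR_{r+1}$.

Let $f$ be the finite vector of the nonzero $J_{p,s}$, with $p$ as in \eqref{eq:rel}. No path to such a $p$ passes through $w$, so the entries of $f$ lie in $\RR_0$. Let $m\ge0$ be the least integer such that $f,Zf,\ldots,Z^mf$ are linearly dependent over the field of fractions of $\RR$. If $f$ is empty, take $m=0$. All these vectors have entries in $\RR_m$. Hence there are $b_0,\ldots,b_m\in\RR_m$, with $b_m\neq0$, such that
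\[
Lf=0,\qquad L=\sum_{r=0}^m b_rZ^r.
\]

\emph{Step 3: this operator does not remove the first term.}
Put
\[
g=J_{w,s}=\sum_{p\in\pa(w)}J_{p,s}\,\varphi_{w,e_p}.
\]
The coefficients $J_{p,s}$ in this sum lie in $\RR_0$. By \eqref{eq:Z} and induction on $r$,
\[
Z^rg-\sum_{|\alpha|=r+1}\kappa_{r,\alpha}\,\varphi_{w,\alpha}\in\RR_r,
\]
where $\kappa_{r,\alpha}\in\RR_r$ is the coefficient of $X^\alpha$ in
\[
\Big(\sum_{p\in\pa(w)}J_{p,s}X_p\Big)\Big(\sum_{p\in\pa(w)}\zeta_pX_p\Big)^r.
\]
Indeed, applying $Z$ to $\kappa_{r,\alpha}$ or to the remainder produces only terms in $\RR_{r+1}$, while applying it to $\varphi_{w,\alpha}$ produces one more factor in this product.

The first linear form is nonzero by the choice of $s$, and the second by \eqref{eq:zeta}. Hence some $\kappa_{m,\alpha}$ is nonzero. Moreover, $Z^rg\in\RR_m$ for $r<m$. So $Lg$ contains the variable $\varphi_{w,\alpha}$ with the nonzero coefficient $b_m\kappa_{m,\alpha}$, and $Lg\neq0$.

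By Lemma~\ref{lem:eval}, $Lg$ generically evaluates to a nonzero function. By \eqref{eq:zeta}, the vector field $Z$ annihilates every analytic function of $y_Q$. Applying $L$ to \eqref{eq:rel} thus gives $a_w\,Lg=0$, whence $a_w=0$.
\end{proof}

The polynomial $Lg$ does not depend on the coefficients in \eqref{eq:rel}. This is why one finite jet will suffice for candidates of every memory.

\section{General digraphs}

\subsection{Sufficient condition}

\begin{theorem}\label{thm:suf}
Under Assumptions~\ref{ass:graph} and~\ref{ass:law}, if the spare-path condition holds at $i$, then $\Phi_i$ is generically identifiable in $\F_i$, for every choice of the delays. The exceptional set of jets does not depend on $\mu$.
\end{theorem}

For the proof, we replace the in-neighbors by a minimum cut that lies as close as possible to the inputs.

\begin{lemma}\label{lem:cut}
Every $X\subset V$ has a cut $Q$ with $\rho(Q)=|Q|=\rho(X)$ and the following properties.
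\begin{enumerate}[(a)]
\item If $q\in Q$, then $\rho(X\cup\{q\})=\rho(X)$.
\item If $\rho(X\cup\{h\})>\rho(X)$, then $\rho(Q\cup\{h\})=|Q|+1$.
\item No node of $Q$ has one of its inputs in $Q$.
\item Every node of $Q$ with at most one input has an in-neighbor $h$ with $\rho(Q\cup\{h\})=|Q|+1$.
\item Every analytic function $H$ of the history of $X$ satisfies $H\circ y_X=\hat H\circ y_Q$ for an analytic $\hat H$ with $\hat H(0)=H(0)$. The function $\hat H$ depends only on ancestors in $\Gamma$ of the variables of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R(Q)$ be the set of vertices $p$ such that every path from $S$ to $p$ meets $Q$. Among the minimum cuts of $X$, choose one for which $R(Q)$ is largest. Each of $\rho(X)$ disjoint paths to $X$ meets $Q$ exactly once, so $\rho(Q)=|Q|$. If $p\in R(Q)$, then $Q$ is a cut of $X\cup\{p\}$, and so $\rho(X\cup\{p\})=\rho(X)$. This proves (a).

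We claim that $\rho(Q\cup\{h\})=|Q|+1$ whenever $h\notin R(Q)$. Otherwise $Q\cup\{h\}$ has a cut $Q'$ of size $|Q|$. Then $R(Q')\supset R(Q)\cup\{h\}$, contrary to the choice of $Q$. The claim implies (b).

If a node and one of its inputs both belonged to $Q$, the input could be removed from the cut. This proves (c).

Suppose that a node $q\in Q$ violates (d). By the claim, $\NN_q\subset R(Q)$. Every path from $S$ that enters $q$ from an in-neighbor then meets $Q\setminus\{q\}$. If $q$ has no input, $Q\setminus\{q\}$ is a smaller cut of $X$. If $q$ has exactly one input $\sigma$, then $\sigma\notin R(Q)$ by (c), and replacing $q$ with $\sigma$ enlarges $R(Q)$. Both cases contradict the choice of $Q$.

For (e), let $W$ be the set of vertices that have a path to $X$ avoiding $Q$. It contains no input, and $X\subset W\cup Q$. Every edge into $W$ comes from $W\cup Q$. Solving the equations \eqref{eq:model} of the nodes of $W$ forward from rest therefore expresses $y_X$ analytically in terms of any history of $Q$. Compose $H$ with this map.
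\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Let $Q$ be the cut of $\NN_i$ given by Lemma~\ref{lem:cut}. By (a) and the spare-path condition, no vertex of $Q$ is confounded. Each $q\in Q$ is therefore of one of three types:
\begin{enumerate}[1)]
\item $q$ is an instrument;
\item $q$ is a node with an instrument as one of its inputs;
\item $q$ is a node with no such input, and one of its in-neighbors is reachable from an instrument.
\end{enumerate}
A node of type 3 is not excited, so it has at most one input. By (d), Proposition~\ref{prop:key} applies to it with an instrument $\sigma$. We assume the conclusion of that proposition for each such node, and the conclusion of Lemma~\ref{lem:free} for $Q$ and for $\NN_i$. These are finitely many generic properties.

Let $H$ be an ambiguity at $i$, and write $H\circ y_{\NN_i}=\hat H\circ y_Q$ as in (e). Suppose that $\hat H\neq0$. Since $\hat H(0)=0$, it depends on some variable. Let $t$ be the least delay of such a variable. Among those of delay $t$, choose $w=q_t$ last in a topological order. Then $\partial_w\hat H\neq0$, and $\hat H$ depends on no other descendant of $w$.

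We may add a common integer to the delays of all the variables of $\hat H$, provided that they stay nonnegative. By time invariance and the surjectivity of $z$, this preserves the property that $\hat H\circ y_Q$ does not depend on the instruments. If $q$ is of type 3, we can thus assume that $t$ is the delay $\tau$ of Proposition~\ref{prop:key}.

Put $a_p=(\partial_p\hat H)\circ y_Q$. For every copy $s$ of an instrument, the identity $\partial_s(\hat H\circ y_Q)=0$ takes the form \eqref{eq:rel}.

For type 1, take $s=w$. For type 2, let $s$ be a copy of an instrument that is a parent of $w$; by (c), $s\notin Q\times\N$. In both cases $\partial_sy_w=1$, and $\partial_sy_p=0$ for every $p$ in the sum. Hence $a_w=0$. For type 3, Proposition~\ref{prop:key} gives $a_w=0$.

Lemma~\ref{lem:free} now yields $\partial_w\hat H=0$, which is a contradiction. Thus $\hat H=0$ and $H\circ y_{\NN_i}=0$. Lemma~\ref{lem:free} for $\NN_i$ gives $H=0$, and Lemma~\ref{lem:red} completes the proof.
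\end{proof}

\subsection{Necessity of the spare-path condition}

\begin{theorem}\label{thm:nec}
Under Assumptions~\ref{ass:graph} and~\ref{ass:law}, suppose that the spare-path condition fails at $i$, and fix any delays. For every $K\ge1$, almost every $K$-jet is the jet of a network of entire functions in which $\Phi_i$ is not identifiable in $\F_i$, whatever the admissible law. Consequently, $\Phi_i$ is generically identifiable in $\F_i$ if and only if the spare-path condition holds at $i$.
\end{theorem}

The obstruction is that a signal without a spare path can be reconstructed from the in-neighbors.

\begin{lemma}\label{lem:inv}
Let $A\subset V$, and let $b$ be a vertex of $G^+$ with $\rho(A\cup\{b\})=\rho(A)=|A|$. Almost every $K$-jet is the jet of a network of entire functions for which
\[
y_{b_\delta}(x)=\Psi(y_A(x))\quad\text{for all }x,
\]
with some $\delta\in\N$ and some analytic $\Psi$ on $\R^{(A\times\N)}$.
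\end{lemma}

\begin{proof}
We may assume that $b\notin A$. Let $Q$ be a minimum cut of $A\cup\{b\}$, so that $|Q|=|A|$. Let $W$ be the set of vertices with a path to $A\cup\{b\}$ avoiding $Q$. As before, $W$ consists of nodes whose equations involve only signals of $W\cup Q$. We regard these $|W|$ equations as a system for the $|W|$ unknown signals in $Y=(W\cup Q)\setminus A$. Note that $b\in Y$.

Take $|A|$ disjoint paths from $S$ to $A$. Each meets $Q$ exactly once and continues inside $W$. Match each node that follows the cut on a path with its predecessor, and match every other node of $W$ with itself. This is a perfect matching of the equations with unknowns that occur in them.

Let $\ell(j,p)$ be the least delay with which $p\in Y$ occurs in equation $j$, or $\infty$ if it does not occur. In particular, $\ell(j,p)=0$ if $p=j$ or if $p$ is an input of $j$. By duality for the assignment problem \cite{schrijver2003}, there are integers $c_j$ and $d_p$ such that
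\[
c_j-d_p\le\ell(j,p)\qquad(j\in W,\ p\in Y),
\]
with equality on some perfect matching.

Following \cite{pryce2001}, write each equation $j$ at time $r+c_j$, and put $\theta^r=(y_p^{r+d_p})_{p\in Y}$. Since \eqref{eq:model} also holds at negative times, we obtain for every $r\in\mathbb Z$ a square system
\begin{equation}\label{eq:stage}
\mathcal E(\theta^r;\ \theta^{r-1},\theta^{r-2},\ldots;\ y_A^{r+c},y_A^{r+c-1},\ldots)=0.
\end{equation}
Here $c$ is the largest of $d_b$ and the $c_j$. The map $\mathcal E$ is analytic, has finitely many arguments, vanishes at zero and does not depend on $r$.

Let $\Lambda$ be the Jacobian of $\mathcal E$ with respect to $\theta^r$ at zero. Its entry $(j,p)$ vanishes unless $c_j-d_p=\ell(j,p)$. In that case it is $\pm1$ if $p=j$ or if $p$ is an input, and otherwise it is a linear coefficient of $\Phi_j$. These coefficients are distinct variables, and each column has at most one entry of the constant kind. Different perfect matchings thus contribute different monomials to $\det\Lambda$. Hence $\det\Lambda$ is a nonzero polynomial.

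Take a $K$-jet with $\det\Lambda\neq0$. Write its component at node $j$ as $\lambda_j+\pi_j$, where $\lambda_j$ is linear and $\pi_j$ has only terms of degree at least two. Define
\[
\Phi_j(\xi)=\lambda_j(\xi)+\pi_j(\xi)\exp\big(-\|\xi\|^{2K}/\varepsilon^{2K}\big),
\]
with the Euclidean norm. This function is entire and has the prescribed jet. The substitution $\xi=\varepsilon\omega$ shows that the gradient of its second term is $O(\varepsilon)$, uniformly in $\xi$. For small $\varepsilon$ we therefore have
\[
\|I-\Lambda^{-1}\partial\mathcal E/\partial\theta^r\|\le\tfrac12
\]
everywhere.

By the contraction principle, \eqref{eq:stage} has a unique solution $\theta^r$ for all values of the other arguments. This solution is analytic by the implicit function theorem \cite{krantz2002}, and it is zero when the other arguments are zero. Iterating from rest expresses $\theta^r$ as an analytic function, the same for every $r$, of the history of $A$ up to time $r+c$. Its component at $b$ is the required $\Psi$, with $\delta=c-d_b$.
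\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Suppose first that $\rho(\NN_i)<|\NN_i|$. Let $A$ be the set of endpoints of a maximum family of disjoint paths to $\NN_i$, and choose $b\in\NN_i\setminus A$. For the networks of Lemma~\ref{lem:inv}, put
\[
H=y_{b_{\delta+1}}-\Psi(zy_A).
\]
This function belongs to $\F_i$ and vanishes along all trajectories. It is nonzero because $b\notin A$.

Otherwise there is a confounded $b$ with $\rho(\NN_i\cup\{b\})=\rho(\NN_i)=|\NN_i|$. Apply Lemma~\ref{lem:inv} with $A=\NN_i$, and put $H=\Psi(zy_A)\in\F_i$. Along trajectories $H$ equals $y_{b_{\delta+1}}$, which does not depend on the instruments. Lemma~\ref{lem:free} for $\{b\}$ shows that $H\neq0$ for almost every jet.

In both cases $H$ is a nonzero ambiguity. The last assertion follows together with Theorem~\ref{thm:suf}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nec} excludes generic identifiability. It does not assert that every network is unidentifiable, and its ambiguity may have unbounded memory. When every node has an input, Proposition~\ref{prop:local} gives an ambiguity with finite memory for every network.
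\end{remark}

\section{Number of excitations and unknown topology}

\subsection{Linear and nonlinear networks}

If every node has an input, the spare-path condition reduces to reachability and a comparison of neighborhoods.

\begin{proposition}\label{prop:local}
Let $\NN^e\cup\NN^d=V$. Then $\Phi_i$ is generically identifiable if and only if every $j\in\NN_i$ with no input in $U_i$ is reachable from $U_i$ and satisfies $\NN_j\not\subseteq\NN_i$. If this fails, every network has a nonzero ambiguity at $i$ with finite memory.
\end{proposition}

\begin{proof}
Assume the condition. Reach each in-neighbor of $i$ from one of its own inputs, using an instrument whenever possible. This gives $\rho(\NN_i)=|\NN_i|$.

Let $b$ be confounded. If $b$ is a node, then $b\notin\NN_i$, and we reach it from its own input. If $b$ is an unused input, it is a path by itself. Otherwise $b=v_j$ for some $j\in\NN_i$ with no input in $U_i$. Choose $h\in\NN_j\setminus\NN_i$ and reach $j$ through $h$, starting at an input of $h$. This frees $b$. Theorem~\ref{thm:suf} now applies.

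Suppose that the condition fails at $j$. If $j$ is confounded, then $y_j^{k-1}$ is an ambiguity. If $\NN_j\subseteq\NN_i$, then
\[
y_j^{k-1}-\Phi_j\big(y_h^{k-1-\ell}:h\in\NN_j,\ \ell\in D_{j,h}\big)
\]
belongs to $\F_i$ and equals $v_j^{k-1}$ along trajectories. It is therefore a nonzero ambiguity.
\end{proof}

Call a node $j$ \emph{nested} if $\NN_j\subseteq\NN_i$ for some out-neighbor $i$ of $j$. A \emph{source component} is a strongly connected component with no incoming edge.

\begin{corollary}\label{cor:min}
Let $G$ be weakly connected with $n\ge2$, and let all the nodes be disturbed, with a single group. The network is generically identifiable if and only if $\NN^e$ contains every nested node and meets every source component. The minimum number of excitations is the number of nested nodes plus the number of source components without a nested node.
\end{corollary}

\begin{proof}
The instruments of every node are exactly the excitations. By Proposition~\ref{prop:local}, the network is generically identifiable if and only if all the nested nodes are excited and every node with an out-neighbor is reachable from $\NN^e$. Each source component contains a node with an out-neighbor, and every node is reachable from a source component. The second requirement thus says that $\NN^e$ meets every source component.
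\end{proof}

\begin{remark}\label{rem:lin}
Both the nonlinearity and the disturbances are needed. In the setting of Corollary~\ref{cor:min}, let the node functions be linear and let $|\NN^e|<|\NN_i|$. The rational transfer matrix from the excitations to $\NN_i$ has a nonzero left null vector. We can scale it to a polynomial in $z$ without constant term, and it then defines an ambiguity. If instead the disturbances are removed, then $\rho(\NN_i)\le|\NN^e|$ and Theorem~\ref{thm:nec} applies. In both cases at least $\max_i|\NN_i|$ excitations are required.
\end{remark}

\subsection{Unknown topology}\label{sec:top}

We now allow the candidate model to use any digraph $\tilde G$ on $V$, with in-neighbor sets $\tilde\NN_i$. The sets $\NN^e$ and $\NN^d$ and the groups remain the same. So does the rule that a zero delay from $j$ to $i$ requires $j<i$, which is no restriction for strictly causal models. Edges can always be added to a candidate, so the question is whether a true edge can be omitted. The function $\rho$ still refers to the true graph.

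\begin{theorem}\label{thm:top}
Under Assumptions~\ref{ass:graph} and~\ref{ass:law}, suppose that some in-neighbor of $i$ is reachable from $U_i$. Generically, every equivalent model on any digraph $\tilde G$ satisfies
\begin{equation}\label{eq:top}
\rho(\tilde\NN_i\cup\{h\})=\rho(\tilde\NN_i)\quad\text{for all }h\in\NN_i.
\end{equation}
Moreover, if $\NN^e\cup\NN^d=V$, the following are equivalent:
\begin{enumerate}[(i)]
\item generically, $G$ is a subgraph of the digraph of every equivalent model;
\item every node $i$ with $\NN_i\neq\emptyset$ has an in-neighbor reachable from $U_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are finitely many pairs $(X,h)$ with $X\subset V$, $h\in\NN_i$ and $\rho(X\cup\{h\})>\rho(X)$. It suffices to exclude $\tilde\NN_i=X$ generically for each pair. Let $Q$ be the cut of $X$ given by Lemma~\ref{lem:cut}. By (b), Proposition~\ref{prop:key} applies with $q=i$ and an instrument $\sigma$. Let $w=i_\tau$ and $s$ be the resulting vertices.

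Suppose that an equivalent model has $\tilde\NN_i=X$. Delay the identity of Lemma~\ref{lem:red} by $\tau$ and apply (e) to the delayed function $\tilde\Phi_i$. We find that
\[
\Phi_i(y_{\pa(w)})-\hat H(y_Q)
\]
does not depend on $x_s$. By the rule on zero delays, no argument of the delayed $\tilde\Phi_i$ descends from $w$. By (e), no variable of $\hat H$ does either. Since $s$ is not a parent of $w$, we have $\partial_s\Phi_i(y_{\pa(w)})=\partial_sy_w$. Differentiation thus gives \eqref{eq:rel} with $a_w=1$, which is generically impossible. This proves \eqref{eq:top}.

If every node has an input, then $\rho(X)=|X|$ for all $X\subset V$. In this case \eqref{eq:top} says that $\NN_i\subseteq\tilde\NN_i$, so (ii) implies (i). If (ii) fails at $i$, then $\Phi_i\circ y_{\NN_i}$ does not depend on the instruments. By Lemma~\ref{lem:red}, there is an equivalent model with $\tilde\Phi_i=0$ and no edge into $i$.
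\end{proof}

\begin{corollary}\label{cor:one}
Let $G$ be connected and undirected, meaning that each edge is present in both directions, and let $n\ge2$. Let all the nodes be disturbed, with a single group, and let any one node be excited. Generically, $G$ is the smallest digraph that carries an equivalent model, and $(\Phi,\mu)$ is the only equivalent model on $G$.
\end{corollary}

\begin{proof}
If $i$ is an out-neighbor of $j$, then $i\in\NN_j\setminus\NN_i$. So no node is nested, and Corollary~\ref{cor:min} and Theorem~\ref{thm:top} apply. Once $\tilde\Phi=\Phi$, equation \eqref{eq:res} gives $\tilde\mu=\mu$.
\end{proof}

For the complete graph, one actuator thus replaces the $n-1$ that Remark~\ref{rem:lin} requires.

\section{Conclusions and future work}

We characterized the generic identifiability of fully measured non-additive networks with cycles, unknown memory and correlated disturbances at an arbitrary set of nodes. Vertex-disjoint paths may start at disturbances that are arbitrarily correlated with that of the target node, provided that one more path remains available for each confounded vertex. When all the nodes are disturbed, this gives the minimum number of excitations, and the same method recovers the graph as the smallest one compatible with the data.

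These results concern exact laws of experiments started at rest. They give no bound on the amount of data, which should grow as the nonlinearities or the disturbances become weak. Such bounds, the use of a single stationary trajectory, and the extension to sensor noise and unmeasured nodes are left for future work.

\begin{thebibliography}{99}

\bibitem{hendrickx2019}
J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6, pp.~2240--2253, 2019.

\bibitem{shi2022}
S.~Shi, X.~Cheng, and P.~M.~J. Van den Hof, ``Generic identifiability of subnetworks in a linear dynamic network: The full measurement case,'' \emph{Automatica}, vol.~137, 2022.

\bibitem{weerts2018}
H.~H.~M. Weerts, P.~M.~J. Van den Hof, and A.~G. Dankers, ``Identifiability of linear dynamic networks,'' \emph{Automatica}, vol.~89, pp.~247--258, 2018.

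\bibitem{vizuete2024full}
R.~Vizuete and J.~M. Hendrickx, ``Nonlinear network identifiability with full excitations,'' arXiv:2405.07636, 2024.

\bibitem{vizuete2024partial}
R.~Vizuete and J.~M. Hendrickx, ``Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement,'' arXiv:2409.03559, 2024.

\bibitem{vanelli2024}
M.~Vanelli and J.~M. Hendrickx, ``Local identifiability of networks with nonlinear node dynamics,'' arXiv:2412.08472, 2024.

\bibitem{anantharaman2026}
R.~Anantharaman, R.~Vizuete, J.~M. Hendrickx, and A.~Mauroy, ``Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations,'' arXiv:2603.03943, 2026.

\bibitem{vizuete2025}
R.~Vizuete and J.~M. Hendrickx, ``Path-based conditions for the identifiability of non-additive nonlinear networks with full measurements,'' arXiv:2510.20537, 2025.

\bibitem{goncalves2008}
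J.~Gon\c{c}alves and S.~Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~7, pp.~1670--1674, 2008.

\bibitem{newey1999}
W.~K. Newey, J.~L. Powell, and F.~Vella, ``Nonparametric estimation of triangular simultaneous equations models,'' \emph{Econometrica}, vol.~67, no.~3, pp.~565--603, 1999.

\bibitem{huang2019}
L.~Huang, U.~Khalil, and N.~Y{\i}ld{\i}z, ``Identification and estimation of a triangular model with multiple endogenous variables and insufficiently many instrumental variables,'' \emph{J. Econometrics}, vol.~208, no.~2, 2019.

\bibitem{caetano2021}
C.~Caetano and J.~C. Escanciano, ``Identifying multiple marginal effects with a single instrument,'' \emph{Econometric Theory}, vol.~37, no.~3, 2021.

\bibitem{saengkyongam2022}
S.~Saengkyongam, L.~Henckel, N.~Pfister, and J.~Peters, ``Exploiting independent instruments: Identification and distribution generalization,'' in \emph{Proc. Int. Conf. Machine Learning}, 2022, arXiv:2202.01864.

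\bibitem{tramontano2024}
D.~Tramontano, M.~Drton, and J.~Etesami, ``Parameter identification in linear non-Gaussian causal models under general confounding,'' arXiv:2405.20856, 2024.

\bibitem{hermann1977}
R.~Hermann and A.~J. Krener, ``Nonlinear controllability and observability,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~5, pp.~728--740, 1977.

\bibitem{pryce2001}
J.~D. Pryce, ``A simple structural analysis method for DAEs,'' \emph{BIT Numer. Math.}, vol.~41, no.~2, pp.~364--394, 2001.

\bibitem{schrijver2003}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{krantz2002}
S.~G. Krantz and H.~R. Parks, \emph{A Primer of Real Analytic Functions}, 2nd~ed. Birkh\"auser, 2002.

\end{thebibliography}

\end{document}
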